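# Greedy Routing Reachability Games Without Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the greedy routing reachability game of Lenzner and Machaira, agents located in a metric space buy as few undirected edges as possible so that they can reach all other agents by greedy routing. Approximate equilibria are known to exist, and the existence of exact pure Nash equilibria was left open.

We show that exact equilibria need not exist, even in Euclidean space of fixed dimension. There are 139 points in $\mathbb R^7$ with no Nash equilibrium and no $\beta$-approximate equilibrium for any $\beta<5/4$. Deciding whether an equilibrium exists is NP-complete in every fixed dimension $D\ge 7$, and $\Sigma_2^p$-complete if the dimension is part of the input.

We also prove limits on approximation. For every $\gamma$ there is a dimension in which $\gamma$-additive equilibria need not exist. For every $\varepsilon>0$ there is a fixed dimension in which the size of the sparsest undirected navigable network is NP-hard to approximate within $2-\varepsilon$. This matches the factor 2 that is achievable in every fixed dimension. The existence of equilibria in dimensions 2 to 6 remains open.

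## 1 Introduction

Greedy routing delivers a packet by always passing it to a neighbor that is closer to the destination. It needs no routing tables, but it works only if such a neighbor always exists. Networks with this property are called *navigable*. They are used for communication among sensors and as indices for similarity search.

Lenzner and Machaira [14] asked whether selfish agents can build a sparse navigable network on their own. In their game, every agent pays for the edges it creates and insists on reaching everybody greedily. With directed edges, each agent solves a private covering problem, and equilibria are optimal. With undirected edges, one agent's purchase can also help another agent, and the game becomes strategic. For this version they obtain approximate equilibria with fewer than twice the optimal number of edges. They leave the existence of exact equilibria open and suggest that their construction may already produce them.

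There are good reasons to expect this. Two agents share only one potential edge, and either of them can buy it. So an agent that loses a helpful edge can replace it at unit cost. Counterexamples also face a geometric obstacle. An agent can only be constrained by placing a destination somewhere, but that destination is a possible next hop as well as a new player.

In this paper we show that equilibria can nevertheless fail to exist. The cause is a counting obstruction among five agents. To realize it geometrically, we show that greedy routing in Euclidean space can simulate a broad class of covering games. The same method yields the complexity of equilibrium existence and a tight hardness bound for the social optimum.

### 1.1 Model and Preliminaries

We use the undirected model of [14]. The agents form a finite set $\mathcal P$ of points in a metric space with distance $d$. Euclidean instances are given by rational coordinates. A *strategy* of agent $u$ is a set $S_u\subseteq\mathcal P\setminus\{u\}$, meaning that $u$ buys the edges to these points. A profile $\mathbf s$ defines the undirected network $G(\mathbf s)$ of all bought edges. We write $I_u=\{v: u\in S_v\}$, so the neighborhood of $u$ is $S_u\cup I_u$.

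A *greedy routing path* to $t$ is a path ending in $t$ along which the distance to $t$ strictly decreases. The *cost* of $u$ is $|S_u|$ if $u$ has such a path to every other agent, and $\infty$ otherwise. A network is *navigable* if all agents have these paths. A *social optimum* (SO) is a navigable network with the fewest edges.

A profile is a *pure Nash equilibrium* (NE) if every agent plays a best response. It is a *$\beta$-NE* if every agent's cost is at most $\beta$ times the cost of its best response. It is a *$+\gamma$-NE* if every agent's cost exceeds that of its best response by at most $\gamma$. An agent can always obtain finite cost by buying all its edges, so all these profiles give navigable networks.

A point $y$ *serves $t$ for $u$* if $d(y,t)<d(u,t)$. A *greedy routing set* of $u$ is a set that contains a serving point for every $t\ne u$. Let $f_u(I)$ be the minimum size of a set $S$ such that $S\cup I$ is a greedy routing set of $u$. The *greedy routing degree* is $\phi(u)=f_u(\emptyset)$. In $\mathbb R^D$ it is at most the kissing number, which depends only on $D$ [14].

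We also need an abstract version of the game. In a **demand game** $\mathcal G$ on a set $V$, each agent $u$ has a family of nonempty subsets of $V\setminus\{u\}$, its *demands*. A set *satisfies* $u$ if it meets every demand of $u$. Agents buy edges as before. The cost of $u$ is $|S_u|$ if $S_u\cup I_u$ satisfies $u$, and $\infty$ otherwise. We use the following notation.

- $g_u(I)$ is the minimum size of a set $S$ such that $S\cup I$ satisfies $u$.
- The *width* of $\mathcal G$ is $\max_u g_u(\emptyset)$.
- A graph on $V$ is *feasible* if every agent is satisfied by its neighborhood, and $\mathrm{opt}(\mathcal G)$ is the minimum number of edges of such a graph.
- The *interaction graph* $H$ joins two agents if one occurs in a demand of the other.
- A *dummy* is an agent without demands. It buys nothing in a NE.

### 1.2 Related Work

Bala and Goyal [3] study network formation where arbitrary paths suffice for reachability, and there equilibria exist. Gulyás et al. [12] introduced a greedy routing game with directed edges and related it to set cover. Equilibria can fail to exist when agents buy directed edges and also pay for their stretch. This was shown by Moscibroda et al. [15] for shortest paths and by Berger et al. [4] for greedy paths. Those examples depend on the stretch term, since the directed game without it always has equilibria [14].

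The closest work is that of Lenzner and Machaira [14]. For undirected edges, they show that best response dynamics can cycle, that 2-NE exist in all metrics, and that $+2$-NE exist in the plane. In every fixed dimension they compute a navigable network with fewer than twice the optimal number of edges. We are not aware of an earlier instance of this game without a NE.

Sparse directed navigable graphs have been studied for similarity search [8]. Khanna et al. [13] and Conway et al. [7] prove logarithmic hardness of approximation in general metrics, and Chen and Zhang [6] prove bicriteria hardness. In fixed Euclidean dimension, however, the directed problem is solvable exactly in polynomial time [14]. Our hardness has a different source, namely the choice of edges that help both endpoints.

Demand games resemble the covering games of Cardinal and Hoefer [5], which also need not have equilibria. Ours are more restricted, because each resource is an edge that only its two endpoints can buy or use.

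Several of our tools are classical. Selecting points on the moment curve by squared polynomials comes from the theory of cyclic polytopes [10]. The bound on directed cuts of regular tournaments appears, for example, in [1]. Letting a formula switch a subgame without equilibria on and off is a standard route to hardness; see, for example, [11].

### 1.3 Our Contribution

We answer the existence question of [14] negatively for general metrics and for all Euclidean dimensions $D\ge7$. Our results are as follows.

1. There is a point set in $\mathbb R^7$ without a $\beta$-NE for any $1\le\beta<5/4$ (Theorem 2).
2. Deciding whether a NE exists is NP-complete for every fixed $D\ge7$ (Theorem 3). It is $\Sigma_2^p$-complete if $D$ is part of the input (Theorem 4).
3. No additive stability guarantee holds independently of the dimension (Theorem 5).
4. For every $\varepsilon>0$, approximating the size of a SO within $2-\varepsilon$ is NP-hard in some fixed dimension (Theorem 6).

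By the last result, unless P = NP, even a central planner cannot guarantee a constant below 2 in all fixed dimensions in polynomial time.

The first two results follow from an exact simulation (Theorem 1). It turns any demand game with demands of size two into a Euclidean instance. The dimension depends only on the width, and not on the number of agents or the interaction graph. Our results do not decide existence in the plane.

## 2 Tools for Greedy Routing

**General Metrics.** We first express stability as a local condition. The following facts are implicit in [12, 14].

**Lemma 1.** *The following hold in every metric space.*

*(a) A network is navigable if and only if the neighborhood of every agent is a greedy routing set of that agent.*

*(b) If $G(\mathbf s)$ is navigable, then a best response of $u$ has cost $f_u(I_u)$.*

*(c) If $u$ is a nearest neighbor of $t$, then every greedy routing set of $u$ contains $t$.*

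*Proof.* (a) The first hop of a greedy routing path serves its destination. Conversely, repeatedly moving to a serving neighbor must end at the destination.

(b) A strategy $S$ has finite cost only if $S\cup I_u$ is a greedy routing set. Suppose it is one, and let $y\in S\cup I_u$ serve $t$. The greedy routing path from $y$ to $t$ in $G(\mathbf s)$ visits only points closer to $t$ than $u$. Hence it survives the strategy change, and $S$ has finite cost.

(c) No point other than $t$ is closer to $t$ than $u$ is. ∎

**Demand Games.** Next we give the combinatorial obstruction. For $k\ge2$, the *tournament game* $\mathcal T_k$ has agent set $\mathbb Z_{2k+1}$. Agent $u$ has the demands $\{u+i,u-j\}$ for $1\le i,j\le k$. Thus $u$ is satisfied exactly if it is adjacent to all its *successors* $u+1,\dots,u+k$ or to all its *predecessors* $u-1,\dots,u-k$.

**Lemma 2.** *Let $k\ge2$ and $n=2k+1$. In $\mathcal T_k$ we have $g_u(I)\le k-|I|/2$ for every $u$ and every set $I$ of other agents. Moreover, $\mathrm{opt}(\mathcal T_k)\ge 0.7\,nk$, and $\mathcal T_k$ has no NE.*

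*Proof.* At least half of $I$ consists of successors, or at least half consists of predecessors. Completing that side gives the first bound.

Consider a feasible graph. Let $X$ be the set of agents adjacent to all their successors. The remaining agents form a set $Y$ and are adjacent to all their predecessors. This specifies $k$ edges for each agent. An edge is specified twice exactly if it is an arc from $X$ to $Y$ in the tournament in which every agent points to its successors.

Every vertex of this tournament has equal in-degree and out-degree. So exactly half of the $|X||Y|\le k(k+1)$ arcs between $X$ and $Y$ go from $X$ to $Y$. The graph therefore has at least
$$nk-\frac{k(k+1)}2=\frac{k(3k+1)}2\ge0.7\,nk$$
edges.

In a NE, the total cost $C=\sum_u|S_u|=\sum_u|I_u|$ would satisfy
$$C=\sum_u g_u(I_u)\le nk-C/2 .$$
Then $C\le\frac23nk$, which is too small for a feasible graph. ∎

**Euclidean Metrics.** Our geometric tool places points along an almost straight curve. It lets us prescribe, by a polynomial, how each further point ranks them by distance.

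Let $N,p\ge1$ and $r\ge3$. Let $F_1,\dots,F_M$ be rational polynomials in $\theta$ of degree at most $r$, each with a negative coefficient of $\theta^2$. Each $F_i$ is assigned to a *page* $j(i)\in\{1,\dots,p\}$. For $i\le p$ we require $F_i=-\theta^2$ and $j(i)=i$.

We will create *spine points* $x_0,\dots,x_N$ and, for every $F_i$, a *marker* $t_i$ on page $j(i)$. The markers $t_1,\dots,t_p$ are called *roots*. We define a spanning tree $T$ by giving every point except $x_0$ a parent. The parent of $x_a$ is $x_{a-1}$, the parent of a root is $x_0$, and the parent of any other marker is the preceding marker on its page.

**Lemma 3.** *One can place these points in $\mathbb Q^{\,r-1+\lceil p/2\rceil}$, in time polynomial in $N$, $r$ and the size of the list, so that the following hold.*

*(a) The parent of each point is its nearest neighbor. Hence every navigable network contains $T$.*

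*(b) For all $u\neq t$, some $T$-neighbor of $u$ serves $t$ for $u$, unless $u$ is a spine point and $t$ is a marker.*

*(c) A marker $t_l$ serves $t_i$ for $x_a$ if and only if $j(l)=j(i)$ and $l\le i$. A spine point $x_b$ serves $t_i$ for $x_a$ if $F_i(b)>F_i(a)$, and it does not if $F_i(b)<F_i(a)$.*

*Proof.* Scale each polynomial by a positive number so that it has the form
$$F_i(\theta)=c_0+c_1\theta-\theta^2+\sum_{\ell=3}^r c_\ell\theta^\ell .$$
For a rational $\varepsilon>0$, put
$$\xi(\theta)=(\theta,\varepsilon\theta^3,\dots,\varepsilon\theta^r),\qquad \delta_i=\Big(\frac{c_1}2,\frac{c_3}{2\varepsilon},\dots,\frac{c_r}{2\varepsilon}\Big).$$
Then
$$\|\xi(\theta)-\delta_i\|^2=\|\delta_i\|^2+c_0-F_i(\theta)+\varepsilon^2\sum_{\ell=3}^r\theta^{2\ell}.\tag{1}$$
Choose $\varepsilon$ so that $\varepsilon^2rN^{2r}$ is smaller than every nonzero value $|F_i(a)-F_i(b)|$ with $a,b\in\{0,\dots,N\}$.

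Let $B$ be an integer upper bound on the diameter of the set of all $\xi(a)$ and $\delta_i$. Let $\omega_1,\dots,\omega_p$ be distinct vectors among the standard basis vectors of $\mathbb R^{\lceil p/2\rceil}$ and their negatives. With $R_i=2B\cdot3^i$, define
$$x_a=(\xi(a),0),\qquad t_i=(\delta_i,R_i\,\omega_{j(i)}).$$
All numbers can be chosen with polynomial bit length.

Let $\pi$ be the projection to the second block of coordinates. Squared distances between projections are multiples of $4B^2$, and the first block adds at most $B^2$. Hence **every strict inequality between projected distances also holds for the true distances.**

Consider the projected distances to $t_i$. They are less than $R_i$ for the markers $t_l$ on the same page with $l\le i$. They equal $R_i$ for spine points. They exceed $R_i$ for all other markers, because the radii grow by a factor of at least 3 and distinct vectors $\omega_j$ have nonpositive inner products. Together with (1), this proves (c). It also proves (a) for markers, where for roots we use $\delta_i=\xi(0)$.

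The nearest neighbor of a spine point lies on the spine. All coordinates of $\xi$ are increasing on $[0,N]$, and the gaps $\|\xi(a+1)-\xi(a)\|$ strictly increase with $a$. So the nearest neighbor of $x_a$ is $x_{a-1}$ for $a\ge1$. With Lemma 1(c), this proves (a).

For (b), monotonicity of the coordinates shows that a step along the spine towards a spine destination gets closer to it. From a marker, a step towards a destination on the same page decreases the projected distance. For every other destination, the step to the marker's parent does so. ∎

From now on we write $a$ for the spine point $x_a$.

## 3 Greedy Routing: Exact Stability

### 3.1 Nash Equilibria

We now simulate demand games by giving each demand its own markers. This creates two unwanted options. An agent could connect to a marker directly, or to a spine point next to the intended partner.

We make the first option too expensive by repeating each demand on more pages than the agent wants to buy edges. We rule out the second by letting the unwanted spine points lie to the left of the partner on odd pages and to its right on even pages.

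**Theorem 1.** *Let $\mathcal G$ be a demand game in which all demands have size two, and let $p\ge2$ be an integer larger than its width. In time polynomial in $p$ and the size of $\mathcal G$, one can construct a point set in dimension $5+\lceil p/2\rceil$ that has a NE if and only if $\mathcal G$ has one. If $p=3$, every point has greedy routing degree at most 4.*

*Proof.* Rename the $n$ agents so that $V=\{10,20,\dots,10n\}$. Let $N=10n+10$ and $\sigma_j=(-1)^j$. We apply Lemma 3 with $r=6$ to the following markers, in this order.

1. The $p$ roots.
2. For every $v\in V$ and every page $j$, an *anchor* on page $j$ with polynomial $-(\theta-v-\sigma_j)^2$.
3. For every $u\in V$, every demand $K$ of $u$, and every page $j$, a *demand marker of $u$* on page $j$ with polynomial
$$F(\theta)=-(\theta-u)^2\prod_{v\in K}\big((\theta-v-\sigma_j)^2-2\big).\tag{2}$$

All six zeros of (2) are positive reals, so its coefficient of $\theta^2$ is negative. We call the points outside $V$ *auxiliary*.

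**Step 1: The demand polynomials.** Let $F$ be as in (2), and write $\sigma=\sigma_j$. On the integers, $F$ vanishes at $u$, is positive at $v,v+\sigma,v+2\sigma$ for $v\in K$, and is negative elsewhere. We claim:

> Every spine point other than $u$ and the two points $v+\sigma$, $v\in K$, has a spine neighbor with a strictly larger value of $F$.

The derivative $F'$ has degree five. It vanishes at $u$ and in each of the four gaps between the five distinct zeros of $F$, so it has no other zeros. Hence the real local maxima of $F$ are $u$ and one point in each of the two intervals where $F>0$. Also, $F$ increases to the left of its zeros and decreases to the right of them. This settles the claim for $0$ and $N$.

Suppose that an interior spine point $a\ne u$ satisfies $F(a)\ge F(a-1)$ and $F(a)\ge F(a+1)$. Then $F$ has a local maximum in $(a-1,a+1)$. So $|a-v-\sigma|\le2$ for some $v\in K$.

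If this distance is 2, then $F(a)<0$ while a neighbor has a positive value, a contradiction. If it is 1, move from $a$ to $v+\sigma$. The factor belonging to $v$ doubles in absolute value. The other four linear factors of $F$ have absolute value at least 8 at $v+\sigma$, so each shrinks by a factor of at most $9/8$. Since $(9/8)^4<2$, we get $F(v+\sigma)>F(a)$, again a contradiction. This proves the claim.

**Step 2: Auxiliary points.** The point $v+\sigma_j$ is the unique maximizer of the polynomial of its anchor on page $j$. By Lemma 3(c), every navigable network therefore joins it to a marker that serves this anchor. That marker is a root or an anchor on page $j$. Fix one such edge for each pair $(v,j)$, and call these the *anchor edges*.

For any such choice, $T$ and the anchor edges give every auxiliary point a greedy routing set. By Lemma 3(b), we only need to check an auxiliary spine point $a$ and a marker as destination.

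A root or anchor is served by a spine neighbor unless $a$ maximizes its polynomial. In that case it is served through a tree edge if $a=0$, and through an anchor edge otherwise. By Step 1, a demand marker on page $j$ is served by a spine neighbor unless $a=v+\sigma_j$ for some $v\in V$. In that case the anchor edge serves it, because roots and anchors precede all demand markers.

**Step 3: Agents in $V$.** For $u\in V$, the spine neighbors $u\pm1$ serve all destinations except the demand markers of $u$. This follows from Lemma 3(b), Step 1, and the fact that $u$ maximizes no root or anchor polynomial.

The marker for the demand $K$ of $u$ on page $j$ is served for $u$ by the points
$$v,\quad v+\sigma_j,\quad v+2\sigma_j\qquad(v\in K),$$
by some markers on page $j$, and by nothing else. In particular, $\{u-1,u+1\}$ together with any set satisfying $u$ is a greedy routing set. We claim that other ways of serving these markers cost strictly more:

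> Let $I\subseteq V\setminus\{u\}$, and let $S$ be a set of points such that $S\cup I$ serves all demand markers of $u$. Then $|S|\ge g_u(I)$. If equality holds, then $S\subseteq V$ and $S\cup I$ satisfies $u$.

Assume $|S|\le g_u(I)$. Then $|S|<p$, so some page contains no point of $S$. For any such page $j$, form $S^j$ from $S$ as follows. Replace each point $v+\sigma_j$ or $v+2\sigma_j$ with $v\in V\setminus\{u\}$ by $v$, and delete all other auxiliary points.

The markers on page $j$ show that $S^j\cup I$ satisfies $u$. Hence $g_u(I)\le|S^j|\le|S|$. So $|S|=g_u(I)$, and nothing was deleted. In particular, $S$ contains no marker, and the argument applies to both $j=1$ and $j=2$. Every auxiliary spine point would be deleted for at least one of these two pages. Thus $S\subseteq V$ and $S=S^j$, which proves the claim.

**Step 4: From the point set to $\mathcal G$.** Let $\mathbf s$ be a NE of the point set. Its network contains $T$ and a choice of anchor edges. By Step 2 and Lemma 1(b), no auxiliary point buys any other edge. Hence $I_u\subseteq V\cup\{u-1,u+1\}$ for all $u\in V$.

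Put $I=I_u\cap V$ and $S=S_u\setminus\{u-1,u+1\}$. Then $S\cup I$ serves all demand markers of $u$. Moreover, $|S|\le g_u(I)$, since otherwise $u$ could replace $S$ by a smaller set that satisfies it together with $I$. By Step 3, $S\subseteq V$, and $S$ is a best response to $I$ in $\mathcal G$. So these sets form a NE of $\mathcal G$.

**Step 5: From $\mathcal G$ to the point set.** Start with a NE of $\mathcal G$. In addition, let every parent in $T$ buy the edges to its children, and let each point $v+\sigma_j$ buy the edge to the root of page $j$. By Steps 2 and 3, the network is navigable.

By Lemma 1(c), a parent needs all edges to its children, and no child buys such an edge. A point $v+\sigma_j$ additionally needs one marker on every page on which it has an anchor, and no marker buys an edge to it. By Step 3, an agent $u\in V$ needs $g_u(I_u\cap V)$ edges besides the one to its child. These lower bounds equal what the agents buy, so the profile is a NE.

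Finally, let $p=3$. A marker has at most two $T$-neighbors, and the point $0$ has four. Every other spine point needs its at most two $T$-neighbors, and either at most two anchor edges or at most two edges for its demands. Hence $\phi\le4$. ∎

Applying the simulation to five agents gives our main result.

**Theorem 2.** *There is a set of 139 points in $\mathbb R^7$ that has no NE. It has no $\beta$-NE for any $1\le\beta<5/4$.*

*Proof.* The game $\mathcal T_2$ has five agents with four demands each, and its width is 2. Theorem 1 with $p=3$ yields 61 spine points, 3 roots, 15 anchors and 60 demand markers in $\mathbb R^7$. By Lemma 2, this point set has no NE.

In a navigable profile, every best response has an integer cost $f\le4$. For $\beta<5/4$ we have $\beta f<f+1$. So every $\beta$-NE would be a NE. ∎

**Remark 1.** The example can be made arbitrarily close to a planar Euclidean metric. In Lemma 3, take $\omega_1=(1,0)$, $\omega_2=(-1,0)$ and $\omega_3=(0,1)$. Map each marker $t_i$ to $\pi(t_i)$ and each spine point $a$ to $(0,-a)$. As $\varepsilon\to0$, the distortion on the spine tends to 1. For fixed $\varepsilon$, all other distances grow with $B$, while the map changes them by a bounded amount. So the distortion can be made arbitrarily close to 1. Any existence proof for the plane must therefore use properties that arbitrarily small distortions can destroy.

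### 3.2 Computational Complexity

We now let other agents control the obstruction. A *switch* consists of a copy of $\mathcal T_2$ on agents $0,\dots,4$ and a nonempty set $W$ of outside agents, its *inputs*. Agent $0$ is the *port*. It has the additional demands $\{1,w\}$ for all $w\in W$.

**Lemma 4.** *Consider a demand game that contains a switch.*

*(a) In every NE, some input is not adjacent to the port.*

*(b) If some input does not buy the edge to the port, then the following strategies are simultaneous best responses for the five agents:*
$$S_0=\{1\},\quad S_1=\{4\},\quad S_2=\{0,1\},\quad S_3=\{0,4\},\quad S_4=\{0\}.$$

*Proof.* (a) Suppose all inputs are adjacent to the port. Then the additional demands remain met when an agent changes only its edges inside the copy. So the edges inside the copy form a NE of $\mathcal T_2$, contradicting Lemma 2.

(b) Inside the copy, agents 2 and 3 receive no edge. They buy their two predecessors and their two successors, respectively. Agent 1 receives edges from $\{0,2\}$ and agent 4 from $\{1,3\}$. Each of them has one predecessor and one successor, so it needs one more edge, and it buys a suitable one. Agent 0 receives edges from both its predecessors. One of its demands $\{1,w\}$ is still unmet, and the edge to agent 1 meets all these demands. ∎

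**Fixed Dimension.** Switches act as clauses, which gives the following result.

**Theorem 3.** *For every fixed $D\ge7$, deciding whether a point set in $\mathbb R^D$ has a NE is NP-complete. It is even NP-hard to distinguish point sets that have a NE from those that have no $\beta$-NE for any $1\le\beta<5/4$.*

*Proof.* For fixed $D$, the greedy routing degree is bounded by a constant. So all values $f_u(I_u)$ can be computed by enumeration, and Lemma 1 shows that the problem is in NP.

Satisfiability is NP-hard for CNF formulas in which every variable occurs at most three times [18]. After removing tautological clauses and eliminating pure literals, every literal occurs at most twice. Create an agent for each variable. For each clause, create a switch whose inputs are the variables of that clause.

For a variable $x$, let $P_x$ be the set of ports of the clauses containing $x$, and let $N_x$ be the corresponding set for $\neg x$. Pad both sets to size two with new dummies. Give $x$ the demands $\{a,b\}$ with $a\in P_x$ and $b\in N_x$. Thus $x$ must be adjacent to all of $P_x$ or to all of $N_x$. The game has width 2.

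Given a NE, set $x$ to true exactly if it is adjacent to all of $N_x$. Then every variable is adjacent to the ports of all clauses in which its literal is false. By Lemma 4(a), every clause contains a true literal.

Conversely, given a satisfying assignment, let true variables buy $N_x$ and false variables buy $P_x$. Every switch has an input that does not buy the edge to the port, so we can use the strategies from Lemma 4(b). No variable receives an edge, so its cost 2 is optimal. Hence this profile is a NE.

Theorem 1 with $p=3$ transfers the reduction to $\mathbb R^7\subseteq\mathbb R^D$. As in Theorem 2, every $\beta$-NE of the resulting instance with $\beta<5/4$ is a NE. ∎

**Unbounded Dimension.** With more pages, a single agent can face a hard covering problem. This raises the complexity by one level.

**Theorem 4.** *If the dimension is part of the input, deciding whether a Euclidean instance has a NE is $\Sigma_2^p$-complete.*

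*Proof.* A NE exists if there is a profile such that no deviation is improving. Costs are computable in polynomial time, so the problem is in $\Sigma_2^p$.

Let $\psi(x,y)$ be a 3-CNF formula with $a$ variables $y_i$ and $b$ clauses. It is $\Sigma_2^p$-hard to decide whether some assignment of $x$ makes $\psi(x,\cdot)$ unsatisfiable [17]. By Theorem 1, it suffices to encode this question in a demand game with demands of size two.

Create a central agent $w$ and an agent for every literal. For each $x_i$, add a switch with the two inputs $x_i$ and $\neg x_i$. Each of these two agents has a single demand, consisting of $w$ and the port of this switch. The $y$-literals are dummies.

Add one more switch with the single input $w$, and call its port $e$. Finally, add dummies $e'$ and $z$, and dummies $c_0,c_1,c_2,c_3$ for each clause $c$. Agent $w$ has the following demands:

- $\{y_i,\neg y_i\}$ for every $i$;
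- all pairs within $\{c_0,c_1,c_2,c_3\}$, for every clause $c$;
- $\{c_0,z\}$ and $\{c_h,\ell_h\}$ for $h=1,2,3$, for every clause $c=\ell_1\vee\ell_2\vee\ell_3$;
- $\{e,e'\}$ and $\{e,z\}$.

To be satisfied, $w$ needs one neighbor in each pair of $y$-literals, three in each clause group, and one in $\{e,e'\}$. These groups are disjoint and account for $\kappa=a+3b+1$ neighbors. Let $U$ be the union of these groups and $\{z\}$.

Suppose a NE exists. By Lemma 4(a), for every $i$ one of $x_i,\neg x_i$ is not adjacent to its port and is therefore adjacent to $w$. Choose an assignment $x$ whose true literals are all adjacent to $w$. By the same lemma, $w$ is not adjacent to $e$. So it buys both $e'$ and $z$, and hence at least $\kappa+1$ edges into $U$.

If some $y$ satisfied $\psi(x,y)$, then $w$ could replace these edges by only $\kappa$ edges. It would buy $e$, the true $y$-literals, and in each clause group all agents except one $c_h$ whose literal $\ell_h$ is true. This contradicts stability, so $\psi(x,\cdot)$ is unsatisfiable.

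Conversely, suppose $\psi(x,\cdot)$ is unsatisfiable. Let the true $x$-literals buy the edge to $w$ and the false ones the edge to their port. Let $w$ buy all $y_i$, all $c_1,c_2,c_3$, and $e'$ and $z$, at cost $\kappa+1$. All switches play as in Lemma 4(b). Every agent other than $w$ then plays a best response.

A strategy of $w$ with cost at most $\kappa$ would consist only of the $\kappa$ neighbors counted above. It would omit $z$ and therefore contain every $c_0$. In each clause group it would omit some $c_h$ with $h\ge1$. The literal $\ell_h$ would then be a true $x$-literal or a chosen $y$-literal. So the chosen $y$-literals would satisfy $\psi(x,\cdot)$, a contradiction. Hence the profile is a NE. ∎

## 4 Greedy Routing: Limits of Approximation

The instances of Section 3 use several markers per demand. This is too wasteful for the questions in this section. The markers would dominate the social cost, and in an additive equilibrium they could pay for the edges of the other agents. We therefore give a second simulation, in which many demands share one marker. It is only approximate, but its overhead per agent is an absolute constant.

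**Lemma 5.** *For every $\Delta\ge1$ and $\eta>0$ there are $D$ and $n_0$ with the following property. Let $\mathcal G$ be a demand game on a set $V$ of $n\ge n_0$ agents whose interaction graph $H$ has maximum degree at most $\Delta$. In polynomial time one can construct a point set $\mathcal P\subseteq\mathbb Q^D$ containing $V$ such that:*

*(a) $|\mathcal P\setminus V|\le2n$ and $\sum_{y\in\mathcal P\setminus V}\phi(y)\le3n$.*

*(b) Every $u\in V$ has a set of at most five points that forms a greedy routing set together with any set satisfying $u$.*

*(c) If a navigable network has $m$ edges, of which $m_H$ belong to $H$, then $(1+\eta)m+m_H\ge2\,\mathrm{opt}(\mathcal G)$.*

*Proof.* Let $q=\lceil4\Delta/\eta\rceil$, and let $L\ge2^{\Delta+1}q$ be a prime. Color $V$ with $\Delta^2+1$ colors so that distinct agents at distance at most two in $H$ get different colors. The spine consists of the point $0$, the agents in $V$, and two *hubs* $h_c^0,h_c^1$ for each color $c$. We use $2q$ pages, indexed by pairs $(i,a)\in\{0,1\}\times\{1,\dots,q\}$, and start each page with its root.

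A *request* is a pair $(u,K)$, where $K$ is a demand of $u$. There are at most $2^\Delta n$ requests. The *type* of a request consists of the color of $u$ and the set of colors in $K$. Distinct requests of one type belong to distinct agents of the same color. Hence their sets $\{u\}\cup K$ are disjoint.

Split the requests of each type into groups of size $L^2$, except for one smaller group. Identify each group with a subset of the affine plane $\mathbb F_L^2$. For every group, every page $(i,a)$, and every line of slope $a$ that contains a request, create a marker on this page. Its polynomial has the following values on the spine:

| Spine point | Value |
|---|---|
| $h_c^i$, where color $c$ occurs in the demands of this type | $3$ |
| a member of $K$, for a request $(u,K)$ on the line | $2$ |
| $u$, for a request $(u,K)$ on the line | $1$ |
| the point $0$ | $0$ |
| any other point | negative |

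Let $Z$ be the set of positions in the first four rows, so $|Z|\le(L+1)(\Delta+1)$. Interpolate the prescribed values on $Z$ and subtract a large multiple of $\prod_{z\in Z}(\theta-z)^2$. This makes all other values on the spine negative. Since $0\in Z$, it also makes the coefficient of $\theta^2$ negative. The degree is bounded in terms of $\Delta$ and $\eta$, so Lemma 3 gives a point set of constant dimension.

(a) Each group has at most $2qL$ markers, and there are at most $2^\Delta n/L^2+O(1)$ groups. So there are at most $n+O(1)$ markers, each with $\phi\le2$. The point $0$ and the $O(1)$ hubs need only their spine neighbors and the $2q$ roots. This proves (a) for large $n$.

(b) Take the spine neighbors of $u$, the point $0$, and the two hubs of the color of $u$. The spine neighbors serve all spine destinations. Consider a marker with polynomial $F$. If $F(u)<0$, the point $0$ serves it. If $F(u)=2$, one of the two hubs serves it. If $F(u)=1$, every member of the corresponding demand of $u$ serves it.

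(c) Fix $i\in\{0,1\}$ and a request $(u,K)$ such that $u$ has degree less than $q$ in the network. We claim that $u$ is adjacent to a member of $K$ or to a hub $h_c^i$ whose color occurs in $K$.

Suppose not. For each slope $a\in\{1,\dots,q\}$, consider the marker on page $(i,a)$ whose line passes through $(u,K)$. A neighbor serving it must be a marker on that page or belong to another request on that line. The pages are distinct, and the lines meet only in $(u,K)$. So $u$ has $q$ distinct neighbors, a contradiction.

Let $m_i$ be the number of edges between $V$ and the hubs $h_c^i$. We build a feasible graph for $\mathcal G$. Keep the $m_H$ edges of $H$. Replace each edge $\{u,h_c^i\}$ by the edge from $u$ to its unique $H$-neighbor of color $c$, if there is one. Finally, add all edges of $H$ at the at most $2m/q$ agents of degree at least $q$. By the claim, this graph is feasible, so
$$\mathrm{opt}(\mathcal G)\le m_H+m_i+2\Delta m/q .$$
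Summing over $i$ and using $m_H+m_0+m_1\le m$ proves (c). ∎

### 4.1 Approximate Nash Equilibria

We first show that the additive guarantee known for the plane has no dimension-free counterpart.

**Theorem 5.** *For every $\gamma\ge0$ there are a dimension $D$ and a point set in $\mathbb R^D$ without a $+\gamma$-NE.*

*Proof.* Choose an integer $k>27(3\gamma+8)$. Apply Lemma 5 with $\Delta=2k$ and $\eta=1/60$ to sufficiently many disjoint copies of $\mathcal T_k$, with $n$ agents in total. Suppose the resulting point set has a $+\gamma$-NE, and define $m$ and $m_H$ as in the lemma.

By Lemma 5(a), the points outside $V$ buy at most $(3+2\gamma)n$ edges in total. For $u\in V$, let $J_u$ be the set of agents in its own copy that buy an edge to it. By Lemma 5(b) and Lemma 2,
$$|S_u|\le\gamma+5+k-|J_u|/2 .$$
Since $\sum_u|J_u|\ge m_H$, summing over all points gives
$$m+m_H/2\le(k+3\gamma+8)\,n .$$
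On the other hand, Lemma 2, Lemma 5(c), and $m_H\le m$ give
$$1.4\,kn\le(1+\eta)m+m_H\le\Big(\frac43+\eta\Big)\Big(m+\frac{m_H}2\Big)\le1.35\,(k+3\gamma+8)\,n .$$
Thus $k\le27(3\gamma+8)$, a contradiction. ∎

### 4.2 Computational Complexity

Connecting every agent to a minimum greedy routing set uses at most $\sum_u\phi(u)$ edges. Every navigable network has at least half as many. This gives a polynomial-time 2-approximation of the SO in every fixed dimension [14]. We now show that the constant 2 is optimal.

We use the hardness of **Label Cover**, which follows from parallel repetition [16] applied to bounded-occurrence 3-SAT [9]. An instance consists of a bipartite graph $(X\cup Y,E)$ without isolated vertices and a map $\pi_{xy}:[C]\to[C]$ for each edge, where $[C]=\{1,\dots,C\}$. A labeling $\lambda:X\cup Y\to[C]$ satisfies the edge $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$. For every $\eta>0$ there is a constant $C$ such that, on graphs of maximum degree at most $C$, it is NP-hard to distinguish the following two cases:

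- some labeling satisfies all edges;
- no labeling satisfies more than $\eta|E|$ edges.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a constant $D$ such that approximating the number of edges of a SO in $\mathbb R^D$ within a factor of $2-\varepsilon$ is NP-hard.*

*Proof.* Take a Label Cover instance for a small $\eta\in(0,1)$. Fix a prime $Q\ge\max\{C,\eta^{-2}\}$ and regard labels as elements of $\mathbb F_Q$.

For every vertex $z$ and every $s=(s_0,s_1)\in\mathbb F_Q^2$, create an agent $(z,s)$. For $xy\in E$, give the pair $\{(x,s),(y,t)\}$ the *tag*
$$s_0+t_0+s_1t_1\in\mathbb F_Q .$$
Each agent has one *option* for every label $\ell\in[C]$:

- the option of $(y,t)$ consists of all $(x,s)$ such that $xy\in E$ and the tag is $\ell$;
- the option of $(x,s)$ consists of all $(y,t)$ such that $xy\in E$ and the tag is $\pi_{xy}(\ell)$.

Every option of $(z,s)$ has $Q\deg(z)$ elements. The demands of an agent are all sets obtained by choosing one element from each of its options. So a set satisfies the agent exactly if it contains one of its options. The interaction graph of this game $\mathcal G$ has degree at most $CQ^2$. Put $W=Q^3|E|$. The number of agents is $n\le2Q^2|E|\le2\eta W$.

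Suppose a labeling $\lambda$ satisfies all edges. For each $xy\in E$, take the $Q^3$ pairs with tag $\lambda(y)$. This graph is feasible, so $\mathrm{opt}(\mathcal G)\le W$.

Now suppose no labeling satisfies more than $\eta|E|$ edges. In a feasible graph, assign to every agent a label whose option lies in its neighborhood. These options have total size $2W$. We bound the number of edges that are counted twice.

Fix $xy\in E$ and a tag $\tau$. Let $X_\tau$ be the set of all $s$ such that $\pi_{xy}$ maps the label of $(x,s)$ to $\tau$. Let $Y_\tau$ be the set of all $t$ such that $(y,t)$ has label $\tau$. Let $A$ be the $Q^2\times Q^2$ zero-one matrix of the pairs $(s,t)$ with tag $\tau$.

All row and column sums of $A$ equal $Q$. Two distinct rows $s,s'$ have inner product 1 if $s_1\ne s_1'$, and 0 otherwise. Hence
$$AA^{\mathsf T}=Q\,\mathrm{Id}+J-J',$$
where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. As $J'$ is positive semidefinite, $A$ has operator norm at most $\sqrt Q$ on the vectors orthogonal to the all-ones vector.

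As in the expander mixing lemma [2], split the indicator vectors of $X_\tau$ and $Y_\tau$ into a constant part and an orthogonal part. This shows that the number of pairs in $X_\tau\times Y_\tau$ with tag $\tau$ is at most
$$\frac{|X_\tau||Y_\tau|}{Q}+\sqrt{Q\,|X_\tau||Y_\tau|}.\tag{3}$$

Label every vertex $z$ independently with the label of a uniformly random agent $(z,s)$. The edge $xy$ is then satisfied with probability $\rho_{xy}=Q^{-4}\sum_\tau|X_\tau||Y_\tau|$, and by assumption $\sum_{xy}\rho_{xy}\le\eta|E|$. By the Cauchy–Schwarz inequality, $\sum_\tau\sqrt{|X_\tau||Y_\tau|}\le Q^2$. Summing (3) over all tags and all edges, the number of edges counted twice is at most
$$\sum_{xy\in E}Q^3\big(\rho_{xy}+Q^{-1/2}\big)\le2\eta W .$$
Therefore $\mathrm{opt}(\mathcal G)\ge2(1-\eta)W$.

Finally, apply Lemma 5 with $\Delta=CQ^2$. We can ensure $n\ge n_0$ by taking disjoint copies of the Label Cover instance. The dimension depends only on $\eta$.

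In the first case, parts (a) and (b) give a navigable network with at most $W+8n\le(1+16\eta)W$ edges. In the second case, part (c) shows that every navigable network has at least $4(1-\eta)W/(2+\eta)$ edges. The ratio of these bounds tends to 2 as $\eta\to0$. ∎

## 5 Conclusion

With undirected edges, the requirement of greedy reachability alone can prevent selfish agents from reaching a stable network. This already happens in seven-dimensional Euclidean space, where recognizing the instances with an equilibrium is NP-complete. As the dimension grows, no fixed additive tolerance restores stability, and the known factor 2 for the number of edges is optimal unless P = NP.

The main remaining question is whether equilibria always exist in dimensions 2 to 6, and especially in the plane. By Remark 1, a positive answer would not extend to metrics of arbitrarily small distortion from the plane. It is also open for which $\beta$ a $\beta$-NE always exists. Theorem 2 and [14] place the threshold between $5/4$ and $2$.
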